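\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\fro}{_{\mathrm{F}}}
\newcommand{\off}{^{\mathrm{o}}}
\newcommand{\inv}{^{-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
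\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Joint fluctuations of all diagonal entries of a large sample precision matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
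\maketitle

\begin{abstract}
Let $\hat\Sig$ be the sample covariance matrix built from a $p\times n$ matrix with i.i.d.\ entries and a diagonal population covariance matrix, where $p/n$ is bounded by a constant less than one. D\"ornemann and Dette showed that two diagonal entries of $\hat\Sig\inv$ are asymptotically normal and independent. We ask for how many entries this remains true, and we answer the question by determining the joint law of all $p$ entries in total variation. The data are assumed to have all moments and a regular density; every log-concave law is allowed. After an explicit power transformation, any $k\le p$ diagonal entries are within total variation distance $O(\sqrt k\,n^{-1+\varepsilon})$ of an equicorrelated Gaussian vector. To the same accuracy, they are independent variables multiplied by one common log-normal factor, whose law does not depend on the distribution of the data. Consequently, $k$ entries are asymptotically independent if and only if $k=o(n)$, and we find the exact limiting distance to independence when $k$ is proportional to $n$. The proof combines an explicit Stein kernel with a bound on the information that the diagonal carries about the data.
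\end{abstract}

\section{Introduction}

The diagonal of the sample precision matrix $\hat\Sig\inv$ is typically used as a whole. It determines the standard errors of all coefficients in a linear model, and its reciprocals are the residual variances obtained by regressing each variable on the others. When these quantities are ranked, screened or pooled, the relevant object is the joint distribution of $p$ dependent random variables, where the dimension $p$ may be comparable to the sample size $n$.

The available limit theory describes a fixed number of functions of this vector. The sum of the diagonal entries is a linear spectral statistic and is covered by \cite{bs2004} and \cite{pz2008}. A central limit theorem (CLT) for one entry follows from the work of \cite{ce2020}. Under a fourth moment condition and for a diagonal population covariance matrix $\Sig$, \cite{dd2022} proved that two entries are jointly asymptotically normal and asymptotically independent. They later treated pairs of entries for non-diagonal $\Sig$ and showed that an entry is asymptotically independent of linear spectral statistics \citep{dd2023}. For normal data, the correlation of two entries is known to be of order $1/n$ \citep{vr1988}. In the complex normal case, \cite{kcm2009} used correlations of this size to analyze sums over the diagonal that arise in wireless communication.

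These results leave open how far the independence extends. Correlations of order $1/n$ change the variance of a sum of $k$ entries once $k$ is of order $n$. However, they do not tell us whether a nonlinear statistic can detect the dependence for smaller $k$, or what other dependence is present when $k=p$. We show that, up to a vanishing error in total variation, there is exactly one source of dependence. The diagonal behaves like a vector of independent variables, all multiplied by
\[
\exp\big(\sqrt2\,Z/(n-p+1)\big),\qquad Z\sim\cN(0,1).
\]
Although the fluctuations of each entry depend on the fourth moment of the data, this factor is universal. We derive it from a CLT in total variation for the entire diagonal. This CLT is in general false for the entries themselves. It holds for a power of the entries, with an exponent that depends on $p/n$ and on the fourth and sixth moments. To the best of our knowledge, these statements are new even for the inverse Wishart distribution.

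Results of a similar type are known for other objects. \cite{df1987} and \cite{j2006} determined how many coordinates of a spherical vector, and how large a block of a Haar orthogonal matrix, can be replaced by independent normal variables. For log-concave data, \cite{bg2018} proved a CLT in total variation for the off-diagonal part of $\hat\Sig$, which holds only if $p^3=o(n)$. The closest analogue of our representation is the model of \cite{mw1997}, in which the degrees of a random graph are described by binomial variables sharing one random parameter. That model rests on asymptotic enumeration, which has no counterpart here. We use instead the link between Stein kernels and relative entropy found by \cite{nps2014} and \cite{lnp2015}; see \cite{c2009} for an earlier use of Stein kernels in random matrix theory.

Section \ref{sec_main} contains the results. The CLT is proved in Section \ref{sec_clt}, and its consequences are derived in Section \ref{sec_factor}. Section \ref{sec_concl} lists some open questions. The facts on the distribution of a single data entry that are needed in the proofs are collected in Appendix \ref{sec_app}.

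\section{A CLT in total variation for the diagonal of the sample precision matrix}\label{sec_main}

Let $\bX=(x_{ij})\in\R^{p\times n}$ have i.i.d.\ entries with $\E[x_{11}]=0$ and $\Var(x_{11})=1$, let $\Sig\in\R^{p\times p}$ be a diagonal matrix with positive diagonal entries, and put
\[
\hat\Sig=\frac1n\Sig^{1/2}\bX\bX^\top\Sig^{1/2}.
\]
We make the following assumption on the distribution function $F$ of $x_{11}$.
\begin{itemize}
\item[(A)] All moments $\nu_r=\E[x_{11}^r]$ are finite. There is an open interval $J$ such that $F$ has a density $f$ which vanishes outside $J$, is positive and locally absolutely continuous on $J$, and satisfies $F(1-F)|f'|\le\beta f^2$ almost everywhere on $J$ for some $\beta<\infty$.
\end{itemize}
The last inequality is the condition of \cite{cr1978} from the theory of quantile processes. It holds with $\beta=1$ for every log-concave density, because $F$ and $1-F$ are then log-concave. Thus (A) covers the standardized normal, uniform, exponential, Laplace and logistic laws. It also covers the standardized gamma, beta and log-normal laws.

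We fix $y_0<1$ and consider $1\le k\le p\le y_0n$. Define $m=n-p+1$, $\theta=m/n$ and
\begin{equation}\label{def_par}
\rho_n=2+(\nu_4-3)\theta,\qquad v=m\rho_n,\qquad
\lambda_n=\frac{4+(3\nu_4^2-3\nu_4-3-\nu_6)\theta^2}{3\rho_n^2}.
\end{equation}
Since $\rho_n\ge\min(2,\nu_4-1)>0$, the number $v$ is of order $n$ and $\lambda_n$ is bounded. With $B_\lambda(x)=(x^\lambda-1)/\lambda$ and $B_0(x)=\log x$, we set
\begin{equation}\label{def_Y}
D_q=\frac{n(\Sig\inv)_{qq}}{(\hat\Sig\inv)_{qq}},\qquad
Y_q=\frac{m}{\sqrt v}\,B_{\lambda_n}\Big(\frac{D_q}{m}\Big)+\frac{(1-\lambda_n)\sqrt v}{2m}.
\end{equation}
Thus $Y_q$ is an affine function of a power (or the logarithm) of $(\hat\Sig\inv)_{qq}$. The variables $D_1,\dots,D_p$ are exchangeable, so statements about the first $k$ entries apply to any $k$ entries. We write $\tv$ for the total variation distance, normalized to lie in $[0,1]$, and identify random vectors with their laws in its arguments.

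\begin{theorem}[CLT for the whole diagonal]\label{thm_clt}
Assume {\rm(A)}. For every $\varepsilon>0$ there is a constant $C=C(F,y_0,\varepsilon)$ such that, for all $1\le k\le p\le y_0n$,
\[
\tv\Big((Y_1,\dots,Y_k)^\top,\ \cN_k\Big(\zero,\bI+\frac2v\one\one^\top\Big)\Big)\le C\,\frac{\sqrt k}{n^{1-\varepsilon}},
\]
where $\one$ is the vector of ones. In particular, the distance tends to zero for $k=p$.
\end{theorem}

The proof is given in Section \ref{sec_clt}. As in \cite{dd2022}, it starts from the fact that $D_q$ is a quadratic form in the $q$th row of $\bX$. Integration by parts within this row gives an explicit Stein kernel. If $k$ is of order $n$, neither the diagonal nor the off-diagonal part of this kernel concentrates well enough to give a CLT. We cancel the fluctuations of the diagonal part by changing the direction of integration, and this determines $\lambda_n$. For the off-diagonal part, we use that only its conditional expectation given a slightly noisy copy of $(Y_1,\dots,Y_k)$ matters. This copy carries $O(k\log n)$ units of information about the data, which is too little to predict the $k(k-1)$ off-diagonal entries.

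\begin{remark}\label{rem_clt}~
\begin{enumerate}
\item For normal data, $\lambda_n=1/3$, and \eqref{def_Y} is the cube root transformation of \cite{wh1931}. Choosing a power that removes the skewness of a single quadratic form is a classical device \citep{js1972}. Theorem \ref{thm_clt} shows that this correction of the marginals makes the $p$-dimensional law asymptotically Gaussian.
\item Assumption (A) is stronger than the assumptions of \cite{dd2022}. In return, Theorem \ref{thm_clt} applies to every statistic of the diagonal, however fine its scale. For example, the differences $Y_q-Y_{q'}$ may be replaced by those of an i.i.d.\ standard normal sample. The classical limit for the smallest spacing of such a sample gives, for $p\to\infty$ and $t>0$,
\[
\PR\Big(p^2\min_{q\ne q'}|Y_q-Y_{q'}|>t\Big)\to\exp\Big(-\frac{t}{2\sqrt\pi}\Big).
\]
If $\Sig=\bI$ and $p$ is proportional to $n$, this concerns gaps of order $n^{-5/2}$ between entries of $\hat\Sig\inv$.
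\end{enumerate}
\end{remark}

The next statement gives the exact range in which the CLT of \cite{dd2022} extends to the untransformed entries. Let $\bW=(W_1,\dots,W_k)^\top$, where
\[
W_q=\sqrt{\frac m{\rho_n}}\Big(\frac mn\,\frac{(\hat\Sig\inv)_{qq}}{(\Sig\inv)_{qq}}-1\Big).
\]

\begin{corollary}\label{cor_raw}
Assume {\rm(A)} and let $n\to\infty$ with $1\le k\le p\le y_0n$.
\begin{enumerate}
\item[(a)] We have $\tv(\bW,\cN_k(\zero,\bI))\to0$ if and only if $k/n\to0$.
\item[(b)] If $k/n$ and $|\lambda_n+1|$ are bounded away from zero, then the total variation distance between $\bW$ and the set of all normal distributions on $\R^k$ has a positive lower limit.
\end{enumerate}
\end{corollary}

Our second theorem identifies the dependence between the entries. For $\gamma>0$, let
\[
\Delta(\gamma)=2\Phi\bigg(\sqrt{\frac{(1+\gamma)\log(1+\gamma)}{\gamma}}\bigg)-2\Phi\bigg(\sqrt{\frac{\log(1+\gamma)}{\gamma}}\bigg),
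\]
where $\Phi$ is the standard normal distribution function. This is the total variation distance between $\cN(0,1+\gamma)$ and $\cN(0,1)$. We put $\Delta(0)=0$ and $\Delta(\infty)=1$.

\begin{theorem}[One common factor]\label{thm_factor}
Assume {\rm(A)}. Let $\boldsymbol\omega=((\hat\Sig\inv)_{qq})_{q\le k}$, let $\boldsymbol\omega^*$ have independent coordinates with the same marginal distributions, and let $Z\sim\cN(0,1)$ be independent of $\boldsymbol\omega^*$. For every $\varepsilon>0$ there is a constant $C=C(F,y_0,\varepsilon)$ such that, for all $1\le k\le p\le y_0n$,
\begin{align}
\tv\big(\boldsymbol\omega,\ e^{\sqrt2Z/m}\,\boldsymbol\omega^*\big)&\le C\,\frac{\sqrt k}{n^{1-\varepsilon}},\label{eq_factor}\\
\Big|\tv(\boldsymbol\omega,\boldsymbol\omega^*)-\Delta\Big(\frac{2k}{m\rho_n}\Big)\Big|&\le C\,\frac{\sqrt k}{n^{1-\varepsilon}}.\label{eq_indep}
\end{align}
In particular, $\tv(\boldsymbol\omega,\boldsymbol\omega^*)\to0$ as $n\to\infty$ if and only if $k/n\to0$.
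\end{theorem}

\begin{remark}
Suppose that $p/n\to y\in[0,1)$ and put $\rho=2+(\nu_4-3)(1-y)$. The distance between the whole diagonal and the product of its marginals converges to
\[
\Delta\Big(\frac{2y}{(1-y)\rho}\Big).
\]
For $y>0$ this limit lies strictly between $0$ and $1$, so the dependence persists, but no test based on the diagonal detects it consistently. For normal data and $y=1/2$, the limit is about $0.166$. Since $\Delta(\gamma)\sim\gamma/\sqrt{2\pi e}$ as $\gamma\to0$, the bound \eqref{eq_indep} also gives the exact rate below the threshold. If $n^\delta\le k=o(n)$ for some $\delta>0$, then
\[
\tv(\boldsymbol\omega,\boldsymbol\omega^*)\sim\sqrt{\frac2{\pi e}}\;\frac{k}{m\rho_n}.
\]
\end{remark}

For normal data the restriction $p\le y_0n$ can be dropped.

\begin{corollary}\label{cor_normal}
Let $x_{11}\sim\cN(0,1)$ and $1\le k\le p<n$. If $n-p\to\infty$ and $k/(n-p)\to\gamma\in[0,\infty]$, then $\tv(\boldsymbol\omega,\boldsymbol\omega^*)\to\Delta(\gamma)$.
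\end{corollary}

\section{Proof of Theorem \ref{thm_clt}}\label{sec_clt}

We first fix some notation. The Euclidean, spectral and Frobenius norms are denoted by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|\fro$. We write $\odot$ for the entrywise product, and $\bM\off$ for a square matrix $\bM$ with its diagonal set to zero. Real functions act entrywise on vectors and matrices.

For a random variable $\xi$ and a deterministic $a>0$, both depending on $n$, the notation $\xi\prec a$ or $\xi=O_\prec(a)$ means that
\[
(\E|\xi|^r)^{1/r}\le n^\varepsilon a\qquad\text{for all }r\ge1,\ \varepsilon>0\text{ and }n\ge n_0(r,\varepsilon).
\]
All such bounds are uniform in $k$, $p$ and the indices involved. The relation is preserved under products, conditional expectations and maxima over polynomially many indices. It suffices to prove the theorem for large $n$.

Let $\bb_1,\dots,\bb_p\in\R^n$ be the rows of $\bX$, and put $\bG=(\bX\bX^\top)\inv$. Let $\bP_i$ be the projection onto the orthogonal complement of $\{\bb_l:l\ne i\}$. It has rank $m$ and is independent of $\bb_i$. Put $\br_i=\bP_i\bb_i$, and let $\bR\in\R^{p\times n}$ have the rows $\br_1,\dots,\br_p$. The $i$th row of $\bG\bX$ equals $\br_i/|\br_i|^2$. As $\Sig$ is diagonal, we have
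\begin{equation}\label{eq_basic}
D_i=\frac1{G_{ii}}=\bb_i^\top\bP_i\bb_i,\qquad \nabla_{\bb_i}D_l=2D_lG_{il}\,\br_l,
\end{equation}
where the second identity follows by differentiating the inverse $\bG$. For $i\ne l$, let $\bQ_{il}$ be the projection onto the orthogonal complement of all rows other than $\bb_i$ and $\bb_l$. We define $\bK\in\R^{p\times p}$ by $K_{ii}=0$ and
\begin{equation}\label{def_K}
K_{il}=\sqrt n\,D_lG_{il}=-\sqrt n\,\frac{\bb_i^\top\bQ_{il}\bb_l}{\bb_i^\top\bQ_{il}\bb_i},\qquad i\ne l,
\end{equation}
where the last equality is the Schur complement formula.

A function $h$ on $J$ is called \emph{tame} if $(F(1-F))^\varepsilon h$ is essentially bounded for every $\varepsilon>0$. It is called \emph{regular} if it is locally absolutely continuous and both $h$ and $h'$ are tame. Write $\E h=\E[h(x_{11})]$. For every tame $h$, Lemma \ref{lem_app} provides a regular function $\tau_h$ such that
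\begin{equation}\label{ibp1}
\E\big[(h(x_{11})-\E h)\psi(x_{11})\big]=\E\big[\tau_h(x_{11})\psi'(x_{11})\big]
\end{equation}
whenever $\psi$ is locally absolutely continuous and $\psi(x_{11})$, $\psi'(x_{11})$ are square integrable. We write $\tau_1$ and $\tau_2$ for the functions belonging to $h(x)=x$ and $h(x)=x^2$.

Finally, we need two classes of random objects. Represent the data as $x_{ij}=F\inv(\Phi(g_{ij}))$, where $\bg=(g_{ij})$ has i.i.d.\ standard normal entries.
\begin{itemize}
\item A matrix $\bM=\bM(\bg)$ with at most $n$ rows and columns belongs to $\cL$ if $\|\bM\|\fro\prec n^{C}$ for some $C$ and the following holds. For all $\varepsilon,A>0$ and large $n$, the map $\bg\mapsto\bM$ is $n^\varepsilon$-Lipschitz, with respect to the Frobenius norms, on a Borel set of probability at least $1-n^{-A}$.
\item Let $\bd_i\in\R^n$ be the diagonal of $\bP_i$. The class $\cV_i$ consists of the vectors obtained from $\bd_i$ and from the vectors $h(\bb_i)$, $h$ regular, by a bounded number of the following operations: linear combinations with bounded deterministic coefficients, entrywise products, and multiplication by $\bP_i$. It contains $\one$ and $\br_i$, and it is closed under multiplication by $\bP_i\off$.
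\end{itemize}
The properties of these classes, and the other lemmas quoted below, are proved in Section \ref{sec_aux}.

\begin{proof}[Proof of Theorem \ref{thm_clt}]
Put $\bY=(Y_1,\dots,Y_k)^\top$, $\bC=\bI+(2/v)\one\one^\top$ and $c_n=(1-\lambda_n)/(2m)$. The proof has four steps.

\subsubsection*{Step 1: Integration by parts within a row}

Fix a row $i\le k$. We drop the index $i$ from $\bb_i,\bP_i,\br_i,\bd_i,D_i,\cV_i$, and write $x_j=x_{ij}$, $N=D-m$ and $\bs=\bP\off\bb$. Then $r_j=d_jx_j+s_j$, and neither $d_j$ nor $s_j$ depends on $x_j$. For a random vector $\ba\in\R^n$, let $\partial_\ba=\sum_ja_j\,\partial/\partial x_j$.

In what follows, $\Psi$ denotes a function of $\bX$ which is locally absolutely continuous in each $x_j$, for almost all values of the other entries, and which is square integrable together with its partial derivatives. All functions used below have these properties for large $n$. This follows from \eqref{eq_basic}, Lemmas \ref{lem_D} and \ref{lem_app}, and the fact that $\bX$ almost surely keeps its full rank when a column is deleted.

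Let $\bA$ be a bounded symmetric matrix depending only on the rows other than $\bb$, and define the vector $\bt(\bA)$ by
\[
t(\bA)_j=A_{jj}\tau_2(x_j)+\tau_1(x_j)(\bA\off\bb)_j.
\]
We have $\bb^\top\bA\bb-\tr\bA=\sum_jA_{jj}(x_j^2-1)+\sum_jx_j(\bA\off\bb)_j$. Applying \eqref{ibp1} to $x_j$ in the $j$th terms gives
\begin{equation}\label{ibpA}
\E[(\bb^\top\bA\bb-\tr\bA)\Psi]=\E[\partial_{\bt(\bA)}\Psi].
\end{equation}
In particular, the vector $\bt=\bt_i=\bt(\bP)\in\cV$ satisfies
\begin{equation}\label{ibpD}
\E[N\Psi]=\E[\partial_\bt\Psi].
\end{equation}
Hence the variables $\Gamma_{il}=\partial_{\bt_i}D_l$, where $\partial_{\bt_i}$ acts on row $i$, form a Stein kernel for $(D_1,\dots,D_k)$. By \eqref{eq_basic},
\begin{equation}\label{def_Gamma}
\Gamma_{ii}=2\langle\bt_i,\br_i\rangle,\qquad \Gamma_{il}=\frac2{\sqrt n}K_{il}\langle\bt_i,\br_l\rangle\quad(i\ne l).
\end{equation}

\subsubsection*{Illustration: Normal data}

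For normal data, $\tau_1(x)=1$ and $\tau_2(x)=x$, so that $\bt_i=\br_i$ and
\[
\Gamma_{ii}=2D_i,\qquad \Gamma_{il}=2D_l\,\frac{G_{il}^2}{G_{ii}G_{ll}}.
\]
Here $\Gamma_{ii}$ is a function of $D_i$, and its fluctuations can be absorbed by a change of variables. For other distributions it has a further component of order $\sqrt n$, which we remove in Step 2. Each $\Gamma_{il}$ with $i\neq l$ is approximately twice a $\chi^2_1$ variable. The fluctuations of $(\Gamma_{il}/v)_{i\ne l}$ therefore have a Frobenius norm of order $k/n$, even for normal data. They are treated in Step 3.

\subsubsection*{Step 2: The diagonal of the kernel}

Write $\Gamma=\Gamma_{ii}$, and put $h_0(x)=x\tau_2(x)$, $h_1(x)=\tau_2(x)+x\tau_1(x)$ and $h_2(x)=\tau_1(x)$. These functions are regular, and
\begin{equation}\label{Gamma_exp}
\Gamma=2\sum_{j=1}^n\sum_{a=0}^2h_a(x_j)\,d_j^{2-a}s_j^a.
\end{equation}
By \eqref{ibp1}, $\E h_0=(\nu_4-1)/2$ and $\E h_2=1$. The matrix $\bA=(\bP\off)^2$ has the diagonal $\bd-\bd\odot\bd$. With $\bar\Gamma=2m+(\nu_4-3)|\bd|^2$, we thus have
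\[
\frac{\Gamma-\bar\Gamma}2=\sum_{j,a}(h_a(x_j)-\E h_a)d_j^{2-a}s_j^a+(\E h_1)\langle\bP\off\bd,\bb\rangle+\bb^\top\bA\bb-\tr\bA.
\]
By \eqref{ibp1} and \eqref{ibpA}, it follows that $\E[(\Gamma-\bar\Gamma)\Psi]=\E[\partial_{\bt'}\Psi]$, where $\bt'\in\cV$ is given by
\[
\frac{t_j'}2=\sum_{a=0}^2\tau_{h_a}(x_j)d_j^{2-a}s_j^a+(\E h_1)\tau_1(x_j)(\bP\off\bd)_j+t(\bA)_j.
\]
Note that $c_nv$ is bounded. Define $U=\Gamma-\bar\Gamma-3c_nvN$ and $\bw=\bt'-3c_nv\,\bt\in\cV$. Then
\begin{equation}\label{ibpU}
\E[U\Psi]=\E[\partial_\bw\Psi].
\end{equation}
Since $\E\Gamma=\E\bar\Gamma$, Lemmas \ref{lem_D}, \ref{lem_matrices}(c) and \ref{lem_moments} give
\begin{equation}\label{Gamma_dec}
\Gamma=v+3c_nvN+U+O_\prec(1),\qquad N\prec\sqrt n,\qquad U\prec\sqrt n.
\end{equation}

\subsubsection*{Step 2.1: Two small derivatives}

We claim that
\begin{equation}\label{small}
\partial_\bw D\prec\sqrt n,\qquad \E[(\partial_\bt U)^2]\prec n.
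\end{equation}
By \eqref{ibpD} and \eqref{ibpU}, both derivatives have the mean $\E[UN]$. Taking $\Psi=N^2$ in \eqref{ibpD} shows that $\E[N\Gamma]=\E[N^3]/2$. Moreover, $\E[N\bar\Gamma]=0$, because $\bar\Gamma$ does not depend on $\bb$. By Lemma \ref{lem_moments},
\[
\E[UN]=\tfrac12\E[N^3]-3c_nv\,\E[N^2]\prec\sqrt n.
\]
This is the only place where the value of $\lambda_n$ is used. The first bound in \eqref{small} now follows from $\partial_\bw D=2\langle\bw,\br\rangle$ and Lemma \ref{lem_matrices}(c).

For the second bound, we must show that $\Var(\partial_\bt U)\prec n$. From \eqref{Gamma_exp},
\[
\partial_\bt U=2\sum_{j,a}t_jh_a'(x_j)d_j^{2-a}s_j^a+2\big\langle\bd\odot h_1(\bb)+2h_2(\bb)\odot\bs,\ \bP\off\bt\big\rangle-3c_nv\Gamma.
\]
Lemma \ref{lem_matrices}(c) applies to the last two terms. The first term is a sum of finitely many expressions $\sum_jh(x_j)\chi_j$, where $h$ is tame and $\chi_j=d_j^{3-a}s_j^a$ with $0\le a\le3$. The same lemma applies to $\sum_j\chi_j$, so we may assume that $\E h=0$.

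Let $\chi_j^{(l)}$ be obtained from $\chi_j$ by setting $x_l=0$. By Lemma \ref{lem_matrices}(b), $\chi_j-\chi_j^{(l)}\prec n^{-1/2}$. As $\chi_j$ does not depend on $x_j$, we have for $j\ne l$
\[
\E[h(x_j)h(x_l)\chi_j\chi_l]=\E\big[h(x_j)h(x_l)(\chi_j-\chi_j^{(l)})(\chi_l-\chi_l^{(j)})\big]\prec n\inv.
\]
The terms with $j=l$ are $O_\prec(1)$. Summing over $j$ and $l$ proves \eqref{small}.

\subsubsection*{Step 2.2: Changing the direction of integration}

We replace $\bt$ by
\[
\tilde\bt=\Big(1-c_nN-\frac Uv\Big)\bt+\frac Nv\,\bw.
\]
By \eqref{Gamma_dec} and Lemma \ref{lem_matrices}(c), $|\tilde\bt-\bt|\prec1$. Apply \eqref{ibpD} to $(1-c_nN-U/v)\Psi$, apply \eqref{ibpU} to $N\Psi/v$, and add the two identities. The terms containing $NU$ cancel, and we obtain
\begin{equation}\label{ibp_tilde}
\E[\partial_{\tilde\bt}\Psi]=\E\Big[\Big(N-c_nN^2+c_n\Gamma+\frac{\partial_\bt U-\partial_\bw D}v\Big)\Psi\Big].
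\end{equation}
Furthermore, \eqref{Gamma_dec} and \eqref{small} yield
\begin{equation}\label{tildeD}
\partial_{\tilde\bt}D=\Big(1-c_nN-\frac Uv\Big)\Gamma+\frac Nv\,\partial_\bw D=v(1+2c_nN)+O_\prec(1).
\end{equation}
By Lemma \ref{lem_D}, all fixed positive and negative powers of $D/m$ are $O_\prec(1)$. Taylor's formula therefore gives
\begin{equation}\label{taylor}
\begin{aligned}
\sqrt v\,Y_i&=N-c_n(N^2-v)+O_\prec(n^{-1/2}),\\
\sqrt v\,\frac{dY_i}{dD}&=\Big(\frac Dm\Big)^{\lambda_n-1}=1-2c_nN+O_\prec(n\inv).
\end{aligned}
\end{equation}
Since $c_n(\Gamma-v)\prec n^{-1/2}$, we see from \eqref{small} and \eqref{taylor} that the factor multiplying $\Psi$ in \eqref{ibp_tilde} equals $\sqrt v(Y_i+e_i)$, where $\E[e_i^2]\prec n^{-2}$.

We now restore the index $i$, put $S_{il}=v^{-1/2}\partial_{\tilde\bt_i}Y_l$ for $i,l\le k$, and take $\Psi=\psi(\bY)$ with $\psi\in C_c^\infty(\R^k)$. By \eqref{ibp_tilde}--\eqref{taylor},
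\begin{equation}\label{stein}
\E[(\bY+\be)\psi(\bY)]=\E[\bS\nabla\psi(\bY)],\qquad \E|\be|^2\prec\frac k{n^2},\qquad S_{ii}-1\prec\frac1n.
\end{equation}

\subsubsection*{Step 3: The off-diagonal part of the kernel}

Let $i\ne l$. We first show that
\begin{equation}\label{cross}
\langle\bt_i,\br_l\rangle\prec\sqrt n.
\end{equation}
We have $\bP_i=\bQ_{il}-\bz\bz^\top$ for a unit vector $\bz$ independent of $\bb_i$. Thus $\bt_i=\bt(\bQ_{il})-\bt(\bz\bz^\top)$, where both vectors are formed with the row $\bb_i$. Since $\langle\bz,\bb_i\rangle\prec1$, we have $|\bt(\bz\bz^\top)|\prec1$, and this part contributes $O_\prec(\sqrt n)$ to \eqref{cross}. The other part contributes $\langle\bP_l\bt(\bQ_{il}),\bb_l\rangle$. This is a linear form in $\bb_l$ whose coefficient vector is independent of $\bb_l$ and has norm $O_\prec(\sqrt n)$. Now \eqref{cross} follows from \eqref{forms} below.

By \eqref{def_Gamma}, \eqref{cross} and Lemma \ref{lem_D}, $\Gamma_{il}\prec1$. Lemma \ref{lem_matrices}(a) gives
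\[
\sum_{l\ne i}(\partial_{\tilde\bt_i}D_l-\Gamma_{il})^2\le\frac4n\max_lK_{il}^2\,\|\bR\|^2\,|\tilde\bt_i-\bt_i|^2\prec1.
\]
Together with the second line of \eqref{taylor}, this shows that
\begin{equation}\label{S_Gamma}
\sum_{i\ne l}(S_{il}-\Gamma_{il}/v)^2\prec k/n^2.
\end{equation}
Here and in the rest of this step, the sums run over $i,l\le k$.

Let $\bT\in\R^{p\times n}$ have the rows $\bt_1,\dots,\bt_p$. All its entries have the mean $\mu=\theta\nu_3$. Put
\[
\bH=\frac{(\bT-\E\bT)\bR^\top}{\sqrt n},\qquad \xi_l=\frac{\langle\one,\br_l\rangle}{\sqrt n},\qquad \bL=2\bK\odot\bH\off,
\]
so that $\Gamma_{il}=L_{il}+2\mu K_{il}\xi_l$ for $i\ne l$. By \eqref{forms}, $\xi_l\prec1$, and then \eqref{cross} shows that the entries of $\bH\off$ are $O_\prec(1)$. Lemmas \ref{lem_matrices}(a) and \ref{lem_lip}(a) give $\|\bT-\E\bT\|\prec\sqrt n$. By Lemma \ref{lem_lip}(b), we conclude that $\bH\in\cL$ and $\bL\in\cL$.

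Let $A_0$ be the constant of Lemma \ref{lem_shift}, and put $\eta=n^{-A_0-2}$. Let $\bZ,\bZ'\sim\cN_k(\zero,\bI)$ be independent of each other and of $\bX$, and define
\[
\bV=\bY+\eta\bZ,\qquad \tilde\xi_l=\xi_l+\eta Z_l',\qquad \cG=\sigma(\bV,\tilde\xi_1,\dots,\tilde\xi_k).
\]
Since $\E\bK=\zero$ by Lemma \ref{lem_D}, Lemma \ref{lem_lip}(c) yields
\begin{equation}\label{info}
\E\big\|\E[\bL|\cG]-\E\bL\big\|\fro^2\prec k,\qquad \E\big\|\E[\bK|\cG]\big\|\fro^2\prec k.
\end{equation}
Now write
\[
\E[\Gamma_{il}|\cG]-\E L_{il}=\big(\E[L_{il}|\cG]-\E L_{il}\big)+2\mu\tilde\xi_l\,\E[K_{il}|\cG]-2\mu\eta\,\E[K_{il}Z_l'|\cG].
\]
The last term is $O_\prec(n^{-2})$. The middle term is $O_\prec(1)$, and $\max_l|\tilde\xi_l|\le n^\varepsilon$ outside an event whose probability is smaller than any power of $1/n$. Hence \eqref{info} implies
\[
\sum_{i\ne l}\Var\big(\E[\Gamma_{il}|\bV]\big)\le\sum_{i\ne l}\E\big(\E[\Gamma_{il}|\cG]-\E L_{il}\big)^2\prec k.
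\]
Finally, \eqref{ibpD} and Lemma \ref{lem_moments} give $\E\Gamma_{il}=\cov(D_i,D_l)=2+O_\prec(n^{-1/2})$. Combining these facts with \eqref{stein} and \eqref{S_Gamma}, and using $k^2/n\le k$, we arrive at
\begin{equation}\label{discrepancy}
\E\big\|\E[\bS|\bV]-\bC\big\|\fro^2\prec k/n^2.
\end{equation}

\subsubsection*{Step 4: Conclusion via relative entropy}

By \eqref{stein} and Gaussian integration by parts in $\bZ$,
\[
\E[(\bV+\be)\psi(\bV)]=\E\big[\big(\E[\bS|\bV]+\eta^2\bI\big)\nabla\psi(\bV)\big],\qquad\psi\in C_c^\infty(\R^k).
\]
Let $\bZ''\sim\cN_k(\zero,\bC)$ be independent of all other variables. Lemma \ref{lem_entropy}, \eqref{stein} and \eqref{discrepancy} show that
\[
\tv\big(\sqrt{1-\eta^2}\,\bV+\eta\bZ'',\ \cN_k(\zero,\bC)\big)\prec\sqrt k/n.
\]
Divide both arguments by $\sqrt{1-\eta^2}$. This moves the normal law by $O(\sqrt k\eta^2)$ in total variation. Therefore
\[
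\tv\big(\bY+\boldsymbol\zeta,\ \cN_k(\zero,\bC)\big)\prec\sqrt k/n,\qquad\text{where }\boldsymbol\zeta=\eta\bZ+\frac{\eta}{\sqrt{1-\eta^2}}\bZ''.
\]
The vector $\boldsymbol\zeta$ is independent of $\bY$, and $\PR(|\boldsymbol\zeta|>n^{-A_0})=O(n^{-3})$ by Chebyshev's inequality. Lemma \ref{lem_shift} gives $\tv(\bY,\bY+\boldsymbol\zeta)=O(1/n)$, and the theorem follows.
\end{proof}

\subsection{Auxiliary results}\label{sec_aux}

We use two standard moment bounds. For a deterministic vector $\ba$, a deterministic matrix $\bA$ and $r\ge2$,
\begin{equation}\label{forms}
\E|\langle\ba,\bb_i\rangle|^r\le C_r|\ba|^r,\qquad \E|\bb_i^\top\bA\bb_i-\tr\bA|^r\le C_r\|\bA\|\fro^r.
\end{equation}
The first follows from Rosenthal's inequality, and the second from Lemma B.26 in \cite{bs2010}. Both are applied conditionally on the other rows.

\begin{lemma}\label{lem_D}
We have $D_i-m\prec\sqrt n$, $1/D_i\prec1/n$, $R_{ij}\prec1$, $K_{il}\prec1$ and $\E K_{il}=0$.
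\end{lemma}

\begin{proof}
The bounds on $D_i-m$ and $R_{ij}$ follow from \eqref{forms}.

Fix an integer $s\ge1$. The principal $s\times s$ minors of $\bP_i$ sum to $\binom ms$. Hence, for large $n$, there is an index set $I$ of size $s$, depending only on $\bP_i$, whose minor is at least $\binom ms/\binom ns\ge\delta_s>0$. The eigenvalues of this submatrix are at most one, so each of them is at least $\delta_s$. Condition on the other rows and on $(x_{ij})_{j\notin I}$. Any two values $\bz,\bz'$ of $(x_{ij})_{j\in I}$ for which $D_i\le t$ satisfy $\delta_s|\bz-\bz'|^2\le4t$. By Lemma \ref{lem_app}(c),
\[
\PR(D_i\le t)\le C_st^{\alpha s/2}.
\]
As $s$ is arbitrary, $1/D_i\prec1$. The event $\{D_i<m/2\}$ has a probability smaller than any power of $1/n$, so $1/D_i\prec1/n$.

The statements on $K_{il}$ follow from \eqref{def_K}. Indeed, $K_{il}$ is a linear form in $\bb_l$ whose coefficient vector is independent of $\bb_l$ and has norm at most $(n/D_i)^{1/2}$.
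\end{proof}

The first two parts of the next lemma are standard consequences of Gaussian concentration; \cite{lc2018} develop a calculus of this kind for random matrices. The third part is an instance of the principle that mutual information controls the bias caused by conditioning \citep{rz2016,xr2017}.

\begin{lemma}\label{lem_lip}
Let $\bM,\bM'\in\cL$.
\begin{enumerate}
\item[(a)] We have $M_{ij}-\E M_{ij}\prec1$ and $\|\bM-\E\bM\|\prec\sqrt n$.
\item[(b)] The class $\cL$ is closed under sums, transposition and $\bM\mapsto\bM\off$. If the entries of $\bM$ and $\bM'$ are $O_\prec(1)$, then $\bM\odot\bM'\in\cL$. If $\|\bM\|,\|\bM'\|\prec\sqrt n$, then $\bM\bM'/\sqrt n\in\cL$.
\item[(c)] Let $A$ be fixed, let $\ba=\ba(\bg)\in\R^{2k}$ satisfy $\E|\ba|^2\le n^A$, and let $\bZ\sim\cN_{2k}(\zero,\bI)$ be independent of $\bg$. Then $\tilde\ba=\ba+n^{-A}\bZ$ satisfies
\[
\E\big\|\E[\bM|\tilde\ba]-\E\bM\big\|\fro^2\prec k.
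\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r\ge2$ and $\varepsilon\in(0,1)$. By Kirszbraun's theorem, $\bM$ agrees with a globally $n^\varepsilon$-Lipschitz map $\tilde\bM$ outside a set of probability $n^{-A'}$, where $A'$ is at our disposal. The $L^{2r}$ norms of $\|\bM\|\fro$ and $\|\tilde\bM\|\fro$ are bounded by a power of $n$ that does not depend on $A'$. For large $A'$, the Cauchy--Schwarz inequality gives $\E\|\bM-\tilde\bM\|\fro^r\le1$. In (a) and (c), we may therefore replace $\bM$ by $\tilde\bM$.

For unit vectors $\bz,\bz'$, Gaussian concentration gives
\[
\PR\big(|\bz^\top(\tilde\bM-\E\tilde\bM)\bz'|>n^\varepsilon t\big)\le2e^{-t^2/2}.
\]
This proves the bound on the entries. The bound on the spectral norm follows by a union bound over two $1/4$-nets, each of cardinality at most $9^n$.

For (b), intersect the Lipschitz sets with the event on which the entries are at most $n^\varepsilon$, or on which the spectral norms are at most $n^{1/2+\varepsilon}$. Then estimate the difference of two products by changing one factor at a time.

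For (c), we use the inequality of \cite{t1996}: the squared quadratic Wasserstein distance between any law and the standard normal law is at most twice their relative entropy. Apply it to the conditional law of $\bg$ given $\tilde\ba$ and take expectations. This gives
\[
\E\big\|\E[\tilde\bM|\tilde\ba]-\E\tilde\bM\big\|\fro^2\le2n^{2\varepsilon}I(\bg;\tilde\ba),
\]
where $I$ denotes mutual information. Normal laws maximize entropy under a second moment constraint, so $I(\bg;\tilde\ba)\le k\log(1+n^{3A})$.
\end{proof}

\begin{lemma}\label{lem_matrices}~
\begin{enumerate}
\item[(a)] The matrices $\bR$, $\bK$ and $\bT$ belong to $\cL$, and $\|\bR\|\prec\sqrt n$.
\item[(b)] The entries of $\bP_i-\theta\bI$ are $O_\prec(n^{-1/2})$.
\item[(c)] If $\ba,\ba'\in\cV_i$, then $a_j\prec1$ and $\langle\ba,\ba'\rangle-\E\langle\ba,\ba'\rangle\prec\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem_lip} repeatedly. By Lemma \ref{lem_app}(b), $h(\bX)\in\cL$ for every regular $h$. In particular, $\|\bX\|\prec\sqrt n$ and $\bX\bX^\top/\sqrt n\in\cL$.

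By Theorem 1 of \cite{t2016}, for non-constant i.i.d.\ entries and $p\le y_0n$ there is a $\delta>0$ such that, for large $n$, the smallest singular value of $\bX$ exceeds $\delta\sqrt n$ with probability at least $1-e^{-\delta n}$. As $\|\bG\|\le\sum_i1/D_i\prec1$, it follows that $\|\bG\|\prec1/n$. The identity $\bA\inv-\mathbf B\inv=\bA\inv(\mathbf B-\bA)\mathbf B\inv$ then shows that $n^{3/2}\bG\in\cL$. With $\bP_0=\bI-\bX^\top\bG\bX$, we obtain
\[
n\bG\bX\in\cL,\qquad\|n\bG\bX\|\prec\sqrt n,\qquad\sqrt n\,\bP_0\in\cL.
\]
On the event $\{\max_iD_i\le2n\}$, a change of $D_i$ is at most $4n^2$ times the change of $G_{ii}$. Thus the vector $(D_i/\sqrt n)_i$ belongs to $\cL$. Repeating a vector at most $n$ times multiplies its Lipschitz constant by at most $\sqrt n$. Hence the matrices $(D_i/n)_{i,j}$ and $((\bP_0)_{jj})_{i,j}$ belong to $\cL$.

Let $\mathbf\Pi\in\R^{p\times n}$ have the rows $\bd_1,\dots,\bd_p$. Since $\bP_i=\bP_0+\br_i\br_i^\top/D_i$, we have
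\begin{align*}
\bR&=(D_i/n)_{i,j}\odot n\bG\bX,\\
\bK&=(D_l/n)_{i,l}\odot n^{3/2}\bG\off,\\
\mathbf\Pi&=((\bP_0)_{jj})_{i,j}+n\inv\,\bR\odot n\bG\bX,\\
\bT&=\mathbf\Pi\odot\big(\tau_2(\bX)-\bX\odot\tau_1(\bX)\big)+\tau_1(\bX)\odot\bR.
\end{align*}
By Lemma \ref{lem_D}, all factors have entries $O_\prec(1)$. Also $\|\bR\|\le\max_i(D_i/n)\|n\bG\bX\|$. This proves (a).

The matrix $\bP_i$ is the matrix $\bP_0$ of a data matrix with $p-1$ rows, so $\sqrt n\,\bP_i\in\cL$. The columns of $\bX$ are exchangeable, which gives $\E(\bP_i)_{jj}=\theta$ and $\E(\bP_i)_{jl}^2\le1/(n-1)$ for $j\ne l$. Now (b) follows from Lemma \ref{lem_lip}(a).

For (c), we show by induction that every $\ba\in\cV_i$ belongs to $\cL$ and has entries $O_\prec(1)$. Only multiplication by $\bP_i$ needs an argument. We have $\bP_i\ba=(\sqrt n\,\bP_i)\ba/\sqrt n\in\cL$ and $|\bP_i\ba|\prec\sqrt n$. The coordinates of $\bP_i\ba$ are identically distributed, because all operations defining $\cV_i$ commute with permutations of the columns of $\bX$. Their common mean is therefore $O_\prec(1)$, and Lemma \ref{lem_lip}(a) completes the induction. Finally, apply Lemma \ref{lem_lip} to the $1\times1$ matrix $\ba^\top\ba'/\sqrt n$.
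\end{proof}

The next lemma provides the constants in Theorem \ref{thm_clt}. Its last statement is the reason for the universality of the common factor.

\begin{lemma}\label{lem_moments}
We have $2m+(\nu_4-3)|\bd_i|^2=v+O_\prec(1)$ and, for $i\ne l$,
\begin{gather*}
\E(D_i-m)^2=v+O_\prec(1),\qquad \E(D_i-m)^3=6c_nv^2+O_\prec(\sqrt n),\\
\cov(D_i,D_l)=2+O_\prec(n^{-1/2}).
\end{gather*}
\end{lemma}

\begin{proof}
We drop the index $i$. By Lemma \ref{lem_matrices}(b),
\[
|\bd|^2=m\theta+|\bd-\theta\one|^2=m\theta+O_\prec(1).
\]
Given $\bP$, the variable $D$ has mean $m$ and variance $2m+(\nu_4-3)|\bd|^2$. This proves the first two statements.

Let $\kappa_r$ be the cumulants of $x_{11}$. Expand the third cumulant of $\bb^\top\bP\bb$ over the partitions of its six factors that have no singletons and connect the three copies of $\bP$. Using $\bP^2=\bP$, we get
\begin{equation}\label{third}
\E[(D-m)^3|\bP]=8m+12\kappa_4|\bd|^2+\kappa_6\sum_jd_j^3+\kappa_3^2\Big(6\,\bd^\top\bP\bd+4\sum_{j,j'}P_{jj'}^3\Big).
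\end{equation}
By Lemma \ref{lem_matrices}(b), both sums of cubes equal $m\theta^2+O_\prec(\sqrt n)$, and $\bd^\top\bP\bd=\theta^2\one^\top\bP\one+O_\prec(\sqrt n)$.

To find the mean of $\one^\top\bP\one$, let $\bP(q)$ be the projection onto the orthogonal complement of the first $q$ rows, and put $u_q=\E[\one^\top\bP(q)\one]/(n-q)$. Then $u_0=1$ and, for $q<p$,
\[
\one^\top\bP(q+1)\one=\one^\top\bP(q)\one-\frac{(\one^\top\bP(q)\bb_{q+1})^2}{\bb_{q+1}^\top\bP(q)\bb_{q+1}}.
\]
The numerator is $O_\prec(n)$ and has the conditional mean $\one^\top\bP(q)\one$. By Lemma \ref{lem_D} in dimension $q+1$, the reciprocal of the denominator is $1/(n-q)+O_\prec(n^{-3/2})$. Thus $u_{q+1}-u_q\prec n^{-3/2}$, and $\E[\one^\top\bP\one]=mu_{p-1}=m+O_\prec(\sqrt n)$.

Since $\kappa_6+10\kappa_3^2=\nu_6-15\nu_4+30$, the expectation of \eqref{third} is
\[
m\big\{8+12(\nu_4-3)\theta+(\nu_6-15\nu_4+30)\theta^2\big\}+O_\prec(\sqrt n).
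\]
By \eqref{def_par}, the main term equals $3m\rho_n^2(1-\lambda_n)=6c_nv^2$.

For the covariance, take $(i,l)=(1,2)$ and put $q_{ab}=\bb_a^\top\bQ_{12}\bb_b$. Then $D_1=q_{11}-q_{12}^2/q_{22}$ and $D_2=q_{22}-q_{12}^2/q_{11}$. As $q_{22}$ does not depend on $\bb_1$, we have $\E[(D_1-m)q_{22}]=0$. Therefore
\[
\cov(D_1,D_2)=-\E\Big[\frac{(q_{11}-m)q_{12}^2}{q_{11}}\Big]+\E\Big[\frac{q_{12}^4}{q_{11}q_{22}}\Big].
\]
Given all rows except $\bb_2$, the variable $q_{12}^2$ has the mean $q_{11}$. The first expectation is thus exactly $\E[q_{11}]-m=1$. Under the same conditioning, $q_{12}^4$ has the mean
\[
3q_{11}^2+\kappa_4\sum_j(\bQ_{12}\bb_1)_j^4=3m^2+O_\prec(n^{3/2}).
\]
By \eqref{forms} and $q_{aa}\ge D_a$, we have $1/(q_{11}q_{22})=m^{-2}+O_\prec(n^{-5/2})$. Hence the second expectation is $3+O_\prec(n^{-1/2})$.
\end{proof}

The following bound is essentially due to \cite{nps2014}; see also Proposition 2.4 in \cite{lnp2015}. We include the short argument because of the additional term $\be$.

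\begin{lemma}\label{lem_entropy}
Let $\bC-\bI$ be positive semidefinite. Let $\bV,\be\in\R^k$ and $\bM\in\R^{k\times k}$ be square integrable and satisfy
\[
\E[(\bV+\be)\psi(\bV)]=\E[(\bC+\bM)\nabla\psi(\bV)],\qquad\psi\in C_c^\infty(\R^k).
\]
If $\bZ\sim\cN_k(\zero,\bC)$ is independent of $(\bV,\be,\bM)$ and $0<\eta<1$, then
\[
4\,\tv\big(\sqrt{1-\eta^2}\,\bV+\eta\bZ,\ \cN_k(\zero,\bC)\big)^2\le\E|\be|^2+2\log(1/\eta)\,\E\|\bM\|\fro^2.
\]
\end{lemma}

\begin{proof}
Multiplying $\bV$ by $\bC^{-1/2}$ replaces $\be$ and $\bM$ by $\bC^{-1/2}\be$ and $\bC^{-1/2}\bM\bC^{-1/2}$, whose norms are not larger. We may thus assume that $\bC=\bI$.

For $t>0$, put $\sigma_t^2=1-e^{-2t}$ and $\bV_t=e^{-t}\bV+\sigma_t\bZ$. The assumption and Gaussian integration by parts give
\[
\E[\bV_t\psi(\bV_t)-\nabla\psi(\bV_t)]=\E\big[\big(e^{-2t}\sigma_t\inv\bM\bZ-e^{-t}\be\big)\psi(\bV_t)\big].
\]
The left-hand side equals $\E[\psi(\bV_t)\nabla\log f_t(\bV_t)]$, where $f_t$ is the smooth positive density of $\bV_t$ with respect to $\cN_k(\zero,\bI)$. Hence $\nabla\log f_t(\bV_t)$ is the conditional expectation of $e^{-2t}\sigma_t\inv\bM\bZ-e^{-t}\be$ given $\bV_t$, and
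\[
\E|\nabla\log f_t(\bV_t)|^2\le e^{-2t}\,\E|\be|^2+\frac{e^{-4t}}{1-e^{-2t}}\,\E\|\bM\|\fro^2.
\]
By de Bruijn's identity, the relative entropy of $\bV_s$ with respect to $\cN_k(\zero,\bI)$ is the integral of the left-hand side over $t>s$. For $\sigma_s=\eta$, it is at most $\frac12\E|\be|^2+\log(1/\eta)\E\|\bM\|\fro^2$. Pinsker's inequality completes the proof.
\end{proof}

The last lemma allows us to remove the added noise.

\begin{lemma}\label{lem_shift}
There are constants $A_0,C>0$ such that $\tv(\bY,\bY+\bz)\le C/n$ for all $\bz\in\R^k$ with $|\bz|\le n^{-A_0}$.
\end{lemma}

\begin{proof}
Let $\boldsymbol\ell=(\log(D_q/m))_{q\le k}$. Multiplying the $q$th row of $\bX$ by $e^{z_q/2}$ adds $z_q$ to $\ell_q$ and leaves the other coordinates unchanged. By Lemma \ref{lem_app}(c), for all $\bz\in\R^k$,
\[
\tv(\boldsymbol\ell,\boldsymbol\ell+\bz)\le Cn\sum_q|z_q|^\alpha.
\]
Put $\sigma=n^{-3/\alpha}$ and $\boldsymbol\ell'=\boldsymbol\ell+\sigma\bZ$, with an independent standard normal vector $\bZ$. Then $\tv(\boldsymbol\ell,\boldsymbol\ell')\le C/n$, and each partial derivative of the density of $\boldsymbol\ell'$ has $L^1$ norm at most $1/\sigma$.

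We have $Y_q=\phi(\ell_q)$, where $\phi'(t)=mv^{-1/2}e^{\lambda_nt}$. Modify $\phi$ outside $[-1,1]$ so that it becomes a smooth bijection of $\R$ with $\phi'\ge\sqrt n/C$ and $|\phi''|\le C\sqrt n$. By Lemma \ref{lem_D}, this changes $\bY$ only on an event of probability $O(1/n)$. Hence $\bY'=(\phi(\ell_q'))_{q\le k}$ satisfies $\tv(\bY,\bY')\le C/n$. By a change of variables, each partial derivative of the density of $\bY'$ has $L^1$ norm at most
\[
\sigma\inv\|1/\phi'\|_\infty+\|\phi''/(\phi')^2\|_\infty\le C/\sigma.
\]
Therefore $\tv(\bY,\bY+\bz)\le C/n+C\sqrt k\,|\bz|/\sigma$, and we may take $A_0=2+3/\alpha$.
\end{proof}

\section{Proofs of Theorem \ref{thm_factor} and the corollaries}\label{sec_factor}

We keep the notation $\bY$ and $\bC$, and put $a_n=\sqrt v/m$, which is of order $n^{-1/2}$.

\begin{proof}[Proof of Theorem \ref{thm_factor}]
Let $\bX^{(1)},\dots,\bX^{(k)}$ be independent copies of $\bX$. Let $D_q^*$ and $Y_q^*$ be the variables \eqref{def_Y} computed from $\bX^{(q)}$, and put $\bY^*=(Y_q^*)_{q\le k}$. One injective coordinatewise map sends the laws of $\boldsymbol\omega$ and $\boldsymbol\omega^*$ to those of $\bY$ and $\bY^*$, and it preserves total variation distances.

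\subsubsection*{The product of the marginals}

Apply Steps 1 and 2 of Section \ref{sec_clt} to the $q$th row of $\bX^{(q)}$, for each $q\le k$. This gives \eqref{stein} for $\bY^*$ with a diagonal matrix $\bS$. Thus \eqref{discrepancy} holds with $\bI$ in place of $\bC$. The proof of Lemma \ref{lem_shift} applies to $\bY^*$ without change, and Step 4 yields
\begin{equation}\label{product}
\tv(\bY^*,\cN_k(\zero,\bI))\prec\sqrt k/n.
\end{equation}
The laws $\cN_k(\zero,\bC)$ and $\cN_k(\zero,\bI)$ differ only in the direction of $\one$, where their variances are $1+2k/v$ and $1$. Their distance is therefore $\Delta(2k/v)$. Now \eqref{eq_indep} follows from \eqref{product} and Theorem \ref{thm_clt}.

\subsubsection*{The common factor}

We have $B_\lambda(e^zx)=e^{\lambda z}B_\lambda(x)+B_\lambda(e^z)$. Hence, multiplying all $D_q^*$ by $e^z$ turns $\bY^*$ into
\[
\bY^*(z)=e^{\lambda_nz}\bY^*+\mu(z)\one,\qquad
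\mu(z)=\frac{B_{\lambda_n}(e^z)}{a_n}+\frac{(1-\lambda_n)a_n}2(1-e^{\lambda_nz}).
\]
For $|z|\le1$, we have $\mu(z)=z/a_n+O(\sqrt n\,z^2+|z|)$. By Pinsker's inequality,
\[
\tv\big(\cN_k(\mu(z)\one,e^{2\lambda_nz}\bI),\ \cN_k((z/a_n)\one,\bI)\big)\le C\sqrt k\,(|z|+\sqrt n\,z^2),
\]
and this bound is trivial for $|z|>1$. The distance between $\bY^*(z)$ and the first of these normal laws equals the left-hand side of \eqref{product}.

Now put $z=-\sqrt2Z/m$ and average over $Z$. Since $z/a_n=-\sqrt{2/v}\,Z$, the mixture of the laws $\cN_k((z/a_n)\one,\bI)$ is $\cN_k(\zero,\bC)$. We obtain
\[
\tv\big(\bY^*(-\sqrt2Z/m),\ \cN_k(\zero,\bC)\big)\prec\sqrt k/n.
\]
Together with Theorem \ref{thm_clt}, this proves \eqref{eq_factor}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_raw}]
We have $-W_q=B_{-1}(D_q/m)/a_n=h_n(Y_q)$ for a deterministic function $h_n$. For $|t|\le\log n$, Taylor's formula gives
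\begin{equation}\label{hn}
\begin{aligned}
h_n(t)&=t-a_n-\tfrac12(1+\lambda_n)a_n(t^2-1)+O\big(a_n^2(1+|t|^3)\big),\\
h_n'(t)&=1+O\big(a_n(1+|t|)\big).
\end{aligned}
\end{equation}
By Theorem \ref{thm_clt}, we may replace $Y_q$ by $Z_q+\sqrt{2/v}\,Z_0$, where $Z_0,\dots,Z_k$ are i.i.d.\ standard normal. We may also continue $h_n$ with slope one outside $[-\log n,\log n]$. Both changes cost $o(1)$ in total variation.

(a) If $k/n\to0$, the term containing $Z_0$ can be dropped as well, since $\Delta(2k/v)\to0$. By Gaussian integration by parts, the relative entropy of $h_n(Z_1)$ with respect to $\cN(0,1)$ equals
\[
\E\big[\tfrac12(h_n(Z_1)-Z_1)^2+h_n'(Z_1)-1-\log h_n'(Z_1)\big]=O(1/n).
\]
Summing over the $k$ coordinates and using Pinsker's inequality proves the convergence.

Conversely, suppose that $2k/v\to\gamma>0$ along a subsequence. By \eqref{hn}, the variable $k^{-1/2}\sum_qW_q-a_n\sqrt k$ then converges in distribution to $\cN(0,1+\gamma)$. This is impossible if $k^{-1/2}\sum_qW_q$ is asymptotically standard normal.

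(b) Suppose that the distance tends to zero along a subsequence. We may assume that $3(1+\lambda_n)a_n\sqrt k\to\delta\ne0$. Let $(\bW^{(s)},\bY^{(s)})$, $s=1,2,3$, be independent copies of $(\bW,\bY)$. For weights with $\sum_s u_s=\sum_s u_s^2=1$, put
\[
\bar\bW=\sum_su_s\bW^{(s)},\qquad\bar\bY=\sum_su_s\bY^{(s)}.
\]
This operation preserves every normal law, so $\tv(\bar\bW,\bW)\to0$.

Let $H_3(t)=t^3-3t$. For i.i.d.\ standard normal $Z^{(1)},Z^{(2)},Z^{(3)}$ and $\bar Z=\sum_su_sZ^{(s)}$, we have $\E[H_3'(\bar Z)]=0$ and $\E[H_3'(\bar Z)((Z^{(s)})^2-1)]=6u_s^2$. Hence \eqref{hn} and the law of large numbers give
\[
\frac1{\sqrt k}\sum_qH_3(-\bar W_q)=\frac1{\sqrt k}\sum_qH_3(\bar Y_q)-\delta\sum_su_s^3+o_\PR(1).
\]
The first term on the right is tight, and its law does not depend on the weights. For the weights $(1,0,0)$ and $(2/3,2/3,-1/3)$, the sum $\sum_su_s^3$ equals $1$ and $5/9$, respectively. Along a further subsequence, the left-hand side thus has two different limit laws for these two choices. This contradicts $\tv(\bar\bW,\bW)\to0$.
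\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_normal}]
For normal data, the inverse of the upper left $k\times k$ block of $\bG$ is a standard Wishart matrix with $n-p+k$ degrees of freedom. Hence $(D_1,\dots,D_k)$ has the same law as in the model with dimension $k$ and sample size $n-p+k$. In that model, $m$ is unchanged and $\rho_n=2$.

If $\gamma<\infty$, the new ratio of dimension to sample size tends to $\gamma/(1+\gamma)<1$, and \eqref{eq_indep} applies. The case $\gamma=\infty$ follows, because the distance to independence is nondecreasing in $k$ and $\Delta(\gamma)\to1$ as $\gamma\to\infty$.
\end{proof}

\section{Conclusions}\label{sec_concl}

We have determined the law of the entire diagonal of a large sample precision matrix up to a vanishing error in total variation. The independence found by \cite{dd2022} for two entries extends to $o(n)$ entries and no further. Beyond this range, all dependence is carried by one universal scale factor.

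Several questions remain open. The statement of Theorem \ref{thm_factor} involves only four moments. It may hold, without a rate, for all absolutely continuous distributions with $\nu_4<\infty$, but our proof passes through Theorem \ref{thm_clt} and needs higher moments. For non-normal data, we have not treated the case $p/n\to1$, where the bound on $\|\bG\|$ used in Lemma \ref{lem_matrices} fails. Corollary \ref{cor_normal} suggests the threshold $k=o(n-p)$ in this case. Finally, for non-diagonal $\Sig$, the variable $D_q$ is no longer a quadratic form in one row of $\bX$, and a different construction of the Stein kernel is needed.

\appendix
\section{Details on the distribution of the entries}\label{sec_app}

Put $u=F(1-F)$. Since $F(x_{11})$ is uniformly distributed, $\PR(u(x_{11})\le t)\le4t$. Hence $h(x_{11})$ has moments of all orders if $h$ is tame. The classes of tame and of regular functions are both closed under sums and products.

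\begin{lemma}\label{lem_app}
Assume {\rm(A)}.
\begin{enumerate}
\item[(a)] Polynomials are regular. If $h$ is tame, then
\[
\tau_h(x)=\frac1{f(x)}\int_x^\infty(h(t)-\E h)f(t)\,dt,\qquad x\in J,
\]
is regular and satisfies \eqref{ibp1}.
\item[(b)] If $h$ is regular and $\varepsilon,A>0$, then $h\circ F\inv\circ\Phi$ is $n^\varepsilon$-Lipschitz on $[-\sqrt{A\log n},\sqrt{A\log n}]$ for large $n$.
\item[(c)] There are $\alpha,C>0$ such that, for all intervals $I$ and all $z\in\R$,
\[
\PR(x_{11}\in I)\le C|I|^\alpha,\qquad\tv(x_{11},e^zx_{11})\le C|z|^\alpha.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Markov's inequality, $u(x)\le C_r|x|^{-r}$ for every $r$. Hence polynomials are regular. The function $u/f$ has the bounded derivative $1-2F-uf'/f^2$, so it is tame.

The integral defining $\tau_h$ equals minus the corresponding integral over $(-\infty,x)$. Using the tail of smaller probability, we see that it is bounded by $C_\varepsilon u(x)^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. Thus $\tau_hf/u$ is tame. So are $\tau_h$ and
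\[
\tau_h'=-(h-\E h)-\frac{\tau_hf}{u}\cdot\frac{uf'}{f^2}.
\]
To obtain \eqref{ibp1}, write $\psi(x)=\psi(x_0)+\int_{x_0}^x\psi'(t)\,dt$, where $x_0$ is the median of $F$, and use Fubini's theorem. The same tail bound, applied to $|h-\E h|$, shows that the double integral converges absolutely.

(b) Let $\varphi=\Phi'$ and $x=F\inv(\Phi(g))$. The derivative in question is
\[
h'(x)\,\frac{u(x)}{f(x)}\cdot\frac{\varphi(g)}{\Phi(g)(1-\Phi(g))}.
\]
The last factor is at most $C(1+|g|)$. The function $h'u/f$ is tame, and $u(x)\ge n^{-A}$ on the given interval for large $n$. This proves (b).

(c) Assumption (A) states that $|(\log f)'|\le\beta\,(\log(F/(1-F)))'$. Integrating from the median gives $f\le Cu^{-\beta}$. Hence, for $0<t\le1$,
\[
\PR(x_{11}\in I)\le4t+Ct^{-\beta}|I|.
\]
Next, let $f_t=f\cdot\min\{1,(u/t-1)_+\}$. This function is absolutely continuous with compact support in $J$, and $\|f-f_t\|_{L^1}\le8t$. On its support we have $u\ge t$, so that
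\[
|f_t'|\le|f'|+f^2/t\le(\beta+1)f^2/t\le Ct^{-\beta-1}f.
\]
It follows that
\[
\|e^zf_t(e^z\,\cdot)-f_t\|_{L^1}\le|z|\int|(xf_t(x))'|\,dx\le C|z|t^{-\beta-1},
\]
and therefore $\tv(x_{11},e^zx_{11})\le8t+C|z|t^{-\beta-1}$. Put $\alpha=1/(\beta+2)$. For $0<|I|\le1$ and $0<|z|\le1$, the two claims follow by choosing $t=|I|^\alpha$ and $t=|z|^\alpha$. In the remaining cases they are trivial.
\end{proof}

\end{document}
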